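\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newcommand{\N}{\mathbb N}\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}\renewcommand{\P}{\mathbb P}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\bfd}{\mathbf d}\newcommand{\bfk}{\mathbf k}
\newcommand{\bfl}{\mathbf l}\newcommand{\bfL}{\mathbf L}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}[1]{\mathbb I_{\{#1\}}}

\title{Overall error analysis for the training of deep neural networks\\
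via stochastic gradient descent with\\ polynomially many random initialisations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jentzen and Welti bounded the overall error of clipped rectified networks trained by stochastic gradient descent (SGD) from independent uniform initialisations. To guarantee mean square error $\varepsilon$, their bound and its later refinement require a number of initialisations which is exponential in a power of $1/\varepsilon$. We prove that, for a suitable fully connected architecture of logarithmic depth, the same algorithm needs only polynomially many initialisations, parameters, gradient steps, and samples. The result holds in the probabilistically strong sense, for every Lipschitz continuous target and every input distribution. We also show that polynomially many initialisations are necessary whenever the number of hidden layers with more than one neuron stays bounded, as it does in our architecture. If the mini-batches are generated from a finite sample by smoothed resampling, the algorithm attains the minimax rate, without logarithmic loss, at polynomial cost.
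\end{abstract}

\begin{center}
overall error, strong convergence, optimisation error,\\ stochastic gradient descent, random restarts, polynomial cost
\end{center}

\tableofcontents

\section{Introduction}

An error bound for a deep learning algorithm is most informative when it covers the whole training procedure and also controls the work which this procedure has to do. The purpose of this article is to prove such a bound, with polynomial work, for least squares regression with deep neural networks (DNNs) trained by stochastic gradient descent (SGD) with random restarts.

To describe the problem, let $(X,Y)$ be a random variable with values in $[0,1]^d\times[0,1]$ and let $\cE(X)=\E[Y|X]$. From samples of $(X,Y)$ one wants to find a parameter vector $\theta$ whose network $\cN_\theta$ is close to $\cE$ in $L^2(\P_X)$. Three errors arise: (i) the \emph{approximation error} of the architecture, (ii) the \emph{generalisation error} due to the finite sample, and (iii) the \emph{optimisation error} of the training method.

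Building on Beck, Jentzen, \& Kuckuck \cite{BJK}, Jentzen \& Welti \cite[Theorems 1.1 and 6.5]{JW} bounded all three for the following algorithm. Start SGD $K$ times from the uniform distribution on a cube $[-c,c]^{\bfd}$, and return, among the iterates in this cube, one with least empirical risk on $M$ samples. For depth $\bfL$ and layer dimensions $\bfl$ the optimisation term in their mean square estimate decays like
\begin{equation}\label{eq:old}
K^{-1/(\bfL(\|\bfl\|_\infty+1)^2)}.
\end{equation}
Jentzen \& Riekert \cite{JR} reduced the required depth but retained \eqref{eq:old}; see also \cite[Chapter 15]{JKW}. These estimates make no use of the gradient steps. They need $\|\bfl\|_\infty\gtrsim\varepsilon^{-d/2}$, and hence $\ln K\gtrsim\varepsilon^{-d}$, to guarantee mean square error $\varepsilon$.

Analyses which do exploit the gradient steps are available for other training procedures. Examples are Kohler \cite{Kohler} (parallel logistic networks whose outer weights start at zero), Kuzborskij \& Szepesv\'ari \cite{KS} and Zhou et al.\ \cite{Zhou} (rectified networks in the kernel regime), and the results on projected gradient descent reviewed in \cite[Section 5]{Jiao}. They do not apply to the algorithm of \cite{JW}. There the initialisation is not scaled with the width, so that a wide network typically starts with a very large output, and the clipping of the output then makes the gradient vanish. To the best of our knowledge, the next theorem is the first guarantee of polynomial cost for this algorithm.

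\begin{theorem}\label{thm:intro}
Let $d\in\N$, $c\in[2,\infty)$. Then there exists $C\in[1,\infty)$ such that for every $\varepsilon\in(0,1/2]$ there exist $\bfL\in\N$ and $\bfl=(\bfl_0,\dots,\bfl_\bfL)\in\N^{\bfL+1}$ with
\[
\bfl_0=d,\qquad \bfl_\bfL=1,\qquad \bfL\le C\ln(1/\varepsilon),\qquad
\bfd:=\textstyle\sum_{i=1}^{\bfL}\bfl_i(\bfl_{i-1}+1)\le\varepsilon^{-C}
\]
for which the following holds. For $\theta\in\R^\bfd$ let $\cN_\theta$ be the fully connected network with layer dimensions $\bfl$, weights and biases $\theta$, hidden activation $t\mapsto\max\{t,0\}$, and output activation $t\mapsto\max\{\min\{t,1\},0\}$. Let $J,K,M,N\in\N$ and $\gamma\in\R$ satisfy $1/N\le\gamma\le\varepsilon^C$. Let $(X_j^{k,n},Y_j^{k,n})$, $k,n,j\in\N_0$, be independent copies of a $[0,1]^d\times[0,1]$-valued random variable $(X,Y)$, and let $\cE\colon[0,1]^d\to[0,1]$ satisfy $\cE(X)=\E[Y|X]$ and $|\cE(x)-\cE(x')|\le\varepsilon^{-1}\|x-x'\|_1$ for all $x,x'$. Let
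\[
\cR_I^{k,n}(\theta)=\frac1I\sum_{j=1}^I|\cN_\theta(X_j^{k,n})-Y_j^{k,n}|^2,\qquad I\in\N,
\]
and let $\cG^{k,n}(\theta)$ be a fixed measurable function of $\theta$ and $(X_j^{k,n},Y_j^{k,n})_{j=1}^J$ which equals $\nabla\cR_J^{k,n}(\theta)$ wherever this gradient exists. Let $\Theta_{k,0}$, $k\in\N$, be uniformly distributed on $[-c,c]^\bfd$ and independent of each other and of the samples, let $\Theta_{k,n}=\Theta_{k,n-1}-\gamma\cG^{k,n}(\Theta_{k,n-1})$, and let $\bfk$ be a random variable with
\[
\bfk\in\operatorname{arg\,min}_{(k,n)\in\{1,\dots,K\}\times\{0,\dots,N\},\ \|\Theta_{k,n}\|_\infty\le c}\ \cR_M^{0,0}(\Theta_{k,n}).
\]
Then
\begin{equation}\label{eq:intro}
\E\Bigl[\int|\cN_{\Theta_\bfk}(x)-\cE(x)|^2\,\P_X(\mathrm dx)\Bigr]
\le\varepsilon+\frac{24\ln(2eK(N+1))}{M}+3\exp(-\varepsilon^CK).
\end{equation}
\end{theorem}

Theorem \ref{thm:intro} is a special case of our main result, Theorem \ref{thm:main}, which bounds all moments of the error. The algorithm is that of \cite[Theorem 1.1]{JW}. In particular, all layers are trained with one constant learning rate, nothing is projected or regularised, and the target may touch the clipping levels. The three summands in \eqref{eq:intro} take the places of the three errors listed above. The second has order $1/M$ instead of $1/\sqrt M$, and the third decays exponentially in $K$. With $K\approx\varepsilon^{-C-1}$, $N\approx\varepsilon^{-C}$, and $M\approx\varepsilon^{-1}\ln(1/\varepsilon)$ the error is of order $\varepsilon$ and the whole procedure takes polynomially many arithmetic operations.

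Two further results complement this. Proposition \ref{prop:lower} shows that, if the number of hidden layers with more than one neuron is bounded, the worst-case error cannot decay faster than a power of $K$, however large the widths, the depth, and the number of steps are. Our architecture has at most eight such layers. Corollary \ref{cor:minimax} shows that with only $2M$ observations in total, and mini-batches obtained from them by smoothed resampling, the minimax rate $M^{-2/(d+2)}$ is reached at a cost polynomial in $M$.

We also point out what is not claimed. The estimate in \cite{JW} holds for arbitrary architectures and update rules. Ours concerns particular architectures and uses that the updates are small SGD steps with independent samples. The exponent $C$ is large and grows with $d$, so the curse of dimensionality, which is inherent in Lipschitz classes, remains.

The proof rests on the following mechanism. The network has a single wide layer. With polynomially small probability the narrow layers start close to a prescribed configuration, which performs three tasks.
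\begin{enumerate}[(i)]
\item It shrinks the input of the wide layer and amplifies its output. The wide layer then contributes almost nothing at the start, yet tiny changes of its biases can produce the target.
\item It passes the learned function through a strictly increasing map into $(0,1)$, so that the clipping does not stop the training.
\item On two small boxes of inputs it turns the training loss into a penalty on translations of the input of the wide layer. These translations move too fast to be negligible, and the penalty keeps them small.
\end{enumerate}
Abbe \& Sandon \cite{AS} showed that prescribed weights can steer SGD, and Goel et al.\ \cite{Goel} used random restarts to find small prescribed configurations. The linearisation of a wide layer is taken from the theory of lazy training \cite{JGH,COB}.

The remaining sections are arranged as follows. Section \ref{sec:basics} fixes the notation for DNNs and SGD. Sections \ref{sec:approx}, \ref{sec:gen}, and \ref{sec:opt} treat approximation, generalisation, and optimisation, respectively. Section \ref{sec:overall} combines them and proves the two complementary results.

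\section{Basics on deep neural networks (DNNs) and SGD}\label{sec:basics}

The networks below are those of \cite[Section 2]{JW}. The elementary Lemma \ref{lem:kink} shows that it will not matter how gradients are defined at points of non-differentiability. We write $\sigma(t)=\max\{t,0\}$ and $\one=(1,\dots,1)\in\R^d$. We denote the unit vectors of $\R^d$ by $e_1,\dots,e_d$ and set $e_0=0\in\R^d$. Lipschitz constants refer to $\|\cdot\|_1$.

\subsection{Rectified clipped DNNs}

\begin{definition}[DNN]
Let $\bfl\in\N^{\bfL+1}$ satisfy $\bfl_0=d$ and $\bfl_\bfL=1$, and let $\theta\in\R^\bfd$ list the entries of $W_i\in\R^{\bfl_i\times\bfl_{i-1}}$ and $B_i\in\R^{\bfl_i}$, $1\le i\le\bfL$. Put $h_0(x)=x$ and $h_i(x)=\sigma(W_ih_{i-1}(x)+B_i)$, componentwise, for $1\le i<\bfL$. We call $W_ih_{i-1}(x)+B_i$ the pre-activation of layer $i$, and we denote by $\cN_\theta(x)$ the pre-activation of layer $\bfL$ clipped to $[0,1]$. We call $\theta$ kink-free at $x$ if no hidden neuron has pre-activation $0$ and the last pre-activation is not in $\{0,1\}$.
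\end{definition}

A hidden neuron is \emph{active} if its pre-activation is positive. The output neuron is \emph{active} if its pre-activation lies in $(0,1)$.

\subsection{SGD runs}

\begin{definition}[Run]\label{def:run}
Let $\nu$ be a probability measure on $[0,1]^d\times[0,1]$ and let $J\in\N$, $\gamma>0$. Fix a measurable function $\cG(\theta,(x_j,y_j)_{j=1}^J)$ which equals $\nabla_\theta\frac1J\sum_j(\cN_\theta(x_j)-y_j)^2$ whenever $\theta$ is kink-free at $x_1,\dots,x_J$. A $\nu$-run is a process $\Theta_n=\Theta_{n-1}-\gamma\cG(\Theta_{n-1},\mathcal Z_n)$, $n\in\N$, where $\Theta_0,\mathcal Z_1,\mathcal Z_2,\dots$ are independent, $\Theta_0$ is uniform on $[-c,c]^\bfd$, and each mini-batch $\mathcal Z_n$ has law $\nu^{\otimes J}$.
\end{definition}

This covers the generalised gradients of Theorem \ref{thm:intro} as well as backpropagation.

\begin{lemma}\label{lem:kink}
Assume that the Hessian of $\theta\mapsto(\cN_\theta(x)-y)^2$ has operator norm less than $1/\gamma$ whenever $(x,y)\in[0,1]^{d+1}$ and $\theta\in[-c,c]^\bfd$ is kink-free at $x$. Then almost surely, for every $n\in\N_0$ with $\Theta_0,\dots,\Theta_{n-1}\in[-c,c]^\bfd$, the vector $\Theta_n$ is kink-free at all inputs of $\mathcal Z_{n+1}$.
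\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:kink}]
Condition on the mini-batches. The set of $\theta$ which are kink-free at the inputs of a given mini-batch is open. Its complement is a Lebesgue null set, by Fubini's theorem applied to the biases. On this open set the update map is smooth, and at the points of $[-c,c]^\bfd$ it is a local diffeomorphism. Its restriction to these points therefore pulls null sets back to null sets. Induction on $n$ gives the claim.
\end{proof}

\section{Analysis of the approximation error}\label{sec:approx}

For our purposes it is not enough that some network approximates the target, because SGD has to reach it. In this section we prepare approximations of a reachable form. Lemma \ref{lem:step}, a variant of the Fourier argument of Barron \cite{Barron}, writes a smoothed target as a superposition of step functions. Subsection \ref{sec:ref} then constructs the prescribed configuration of the narrow layers.

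\subsection{The architecture and a partition of the inputs}

\begin{setting}\label{set}
Let $d,a\in\N$, $c\ge2$, $\delta\in\{\frac12,\frac13,\dots\}$, and put
\begin{gather*}
q=12d+35,\qquad T=\delta^{-6d-17},\qquad \kappa=T\delta^{-2d-3},\\
A=\delta^{-a},\qquad m=200A^8,\qquad \ell=\lceil\ln A/\ln(4/3)\rceil,\qquad \bfL=9+\ell,
\end{gather*}
\begin{equation}\label{eq:arch}
\bfl=(d,\ 5d,\ d+2,\ d+2,\ d,\ m,\ d+1,\ 28d+72,\ 5,\ 1,\dots,1)\in\N^{\bfL+1}.
\end{equation}
Let $\nu$ be a probability measure on $[0,1]^d\times[0,1]$ with first marginal $\nu_X$ and with a $\delta^{-1}$-Lipschitz regression function $\cE\colon[0,1]^d\to[0,1]$. Let $\pi$ be a probability measure on $[0,1]^d$. Let $f\in C^{d+2}(\R^d,[0,1])$ vanish outside $[-1,2]^d$, satisfy $|f-\cE|\le\delta$ on $[0,1]^d$, and have all partial derivatives of order at most $d+2$ bounded by some $R\in[1,\delta^{-3d-7}]$.
\end{setting}

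We write $O(t)$ for a quantity of modulus at most $Ct$ and $O^*(t)$ for one of modulus at most $\delta^{-C}t$. Here $C$ depends only on $(d,c)$; in particular, it does \emph{not} depend on $a$. All assertions in Setting \ref{set} are made for $a$ sufficiently large, depending on $(d,c)$, and then for $\delta$ sufficiently small, depending on $(d,c,a)$. Thus $\ell=O^*(1)$, and terms $O^*(A^{-1/4})$ are smaller than each of the finitely many fixed powers of $\delta$ that occur.

A function $f$ as above always exists. Indeed, extend $\cE$ to an $O(1/\delta)$-Lipschitz function with values in $[0,1]$ and support in $[-\frac12,\frac32]^d$, and mollify at scale $\delta^3$. The freedom in $f$ and $\pi$ is used only in Corollary \ref{cor:minimax}.

Divide each interval $[k\delta^2,(k+1)\delta^2]\subseteq[0,1]$, $k\in\N_0$, into subintervals of length $\delta^{2d+6}$. For every coordinate $i$ and every $k$ choose an open subinterval $I$ for which the slab $\{x\in[0,1]^d:x_i\in I\}$ has least $(\nu_X+\pi)$-measure. The union $S$ of the chosen slabs satisfies
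\begin{equation}\label{eq:S}
(\nu_X+\pi)(S)\le2d\delta^{2d+4}.
\end{equation}
Its complement consists of at most $(2\delta^{-2})^d$ closed, possibly degenerate boxes. They have sides at most $2\delta^2$ and mutual distances at least $\delta^{2d+6}$, and on each of them $\cE$ varies by $O(\delta)$. We call a box \emph{heavy} if its $\nu_X$-measure is at least $\delta^{2d+1}$. The heavy boxes together have $\nu_X$-measure $1-O(\delta)$.

The case of only one heavy box is easy and is settled in the proof of Proposition \ref{prop:run}. Until then, whenever Setting \ref{set} is in force, we fix two heavy boxes $D_0,D_1$ and write $D$ for the union of all other boxes.

\subsection{A representation by step functions}

\begin{lemma}\label{lem:step}
Assume Setting \ref{set} and let $g(z)=\delta+(1-2\delta)f(z-2\cdot\one)\in[\delta,1-\delta]$. Then there exist $g_0=O(R)$ and a measurable function $\varphi=O(R)$ on $\R^d\times\R$, vanishing outside $[-1,1]^d\times[-5dc,5dc]$, such that for all $z\in[0,4]^d$
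\[
g(z)=g_0+\iint\varphi(u,t)\ind{u\cdot z+t>0}\,\mathrm du\,\mathrm dt.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Fourier inversion gives $g(z)=\delta+\int\hat g(\omega)e^{\mathrm i\omega\cdot z}\mathrm d\omega$ with $\hat g(\omega)=O(R(1+\|\omega\|_\infty)^{-d-2})$. Let $U_0=[-1,1]^d$, let $U_k=U_0\setminus[-\frac12,\frac12]^d$ for $k\ge1$, and put
\[
h_u(t)=\operatorname{Re}\sum_{k\ge0}2^{kd}\,\ind{u\in U_k}\,\hat g(2^ku)e^{\mathrm i2^kt}.
\]
Then $h_u$ and $h_u'$ are $O(R)$. Since the sets $2^kU_k$ partition $\R^d$, we have $g(z)=\delta+\int_{U_0}h_u(u\cdot z)\,\mathrm du$. It remains to insert $h_u(u\cdot z)=h_u(-5dc)+\int_{-5dc}^{5dc}h_u'(-t)\ind{u\cdot z+t>0}\mathrm dt$.
\end{proof}

\subsection{A strictly increasing substitute for clipping}

Let $\tau_0=1-\delta$ and $\tau_i=\delta^{-i/2}$ for $1\le i\le q$, so that $\tau_{q-1}=T$ and $\tau_q=T\delta^{-1/2}$. Let $\psi$ be the continuous function on $[1-\tau_q,\tau_q]$ which is the identity on $[\delta,1-\delta]$, has slope $\psi_i=\delta^{1+i/2}/(2q)$ on $(\tau_{i-1},\tau_i)$, and satisfies $\psi(1-t)=1-\psi(t)$. Since $\psi_i\tau_i=\delta/(2q)$, its values lie in $[\delta/2,1-\delta/2]$. The gradual decrease of the slopes keeps $\psi'(t)|t|$ from becoming too small.

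\begin{lemma}\label{lem:psi}
Let $t$ be interior to one of the $2q+1$ affine pieces of $\psi$ and let $y^*\in[\delta,1-\delta]$. Then $|\psi'(t)(t-y^*)|\le1$, and for all $y\in[0,1]$ with $|y-y^*|\le3\delta$
\[
\psi'(t)(t-y^*)(\psi(t)-y)\ge\frac{\delta^{3/2}}{4q}(\psi(t)-y)^2-5\delta^2.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:psi}]
On the middle piece use $2(t-y^*)(t-y)\ge(t-y)^2-(y-y^*)^2$. By symmetry it remains to treat $t\in(\tau_{i-1},\tau_i)$. There $w=\psi_i(t-y^*)$ lies in $[0,\delta]$. Moreover, $w\ge\frac{\delta^{3/2}}{4q}(\psi(t)-y^*)\ge0$. For $i=1$ this follows from $t\ge\psi(t)$, and for $i\ge2$ from $t-y^*\ge\tau_{i-1}/2$. Hence $w(\psi(t)-y)\ge\frac{\delta^{3/2}}{4q}(\psi(t)-y^*)^2-3\delta^2$. Finally, $(\psi(t)-y^*)^2\ge(\psi(t)-y)^2-6\delta$.
\end{proof}

\subsection{Reference values for the narrow layers}\label{sec:ref}

The weights and biases of layer 5 and the weights of layer 6 are called \emph{wide} parameters. All others are called \emph{narrow}. We assign to each narrow parameter a \emph{reference value} in $[-\frac32,\frac32]$. These values depend on $\nu$. They are used in the proofs only and are unknown to the algorithm.

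\paragraph{Layers 1 to 4.}
Let $\phi_k(x)=\sigma(1-\delta^{-2d-6}\min_{x'\in D_k}\|x-x'\|_1)$ for $k\in\{0,1\}$ and
\[
\Phi_i(x)=\sigma(x_i-\phi_1(x))+2-\phi_1(x)-4\phi_0(x),\qquad1\le i\le d.
\]
Then $\Phi_i\le3$ on $[0,1]^d$, and
\begin{equation}\label{eq:Phi}
\Phi_i\le-1\ \text{ on }D_0,\qquad\Phi=\one\ \text{ on }D_1,\qquad\Phi(x)=x+2\cdot\one\ \text{ on }D.
\end{equation}
The distance to a box is a sum of $2d$ terms $\sigma(\pm x_i+\text{const})$. Hence $\Phi$ is the fourth pre-activation of the following network. Layer 1 holds $x$ and these $4d$ terms, the latter multiplied by $\delta^{-2d-6}$. Layer 2 holds $(x,\phi_0,\phi_1)$. Layer 3 holds $((\sigma(x_i-\phi_1))_i,\phi_0,\phi_1)$. The weights of layers 2 and 3 lie in $\{-1,0,1\}$, and all parameters are $O^*(1)$.

To obtain the reference values, multiply the weights of layers 1 and 4 and the biases of layers 1, 2, 3 by $A^{-2}$, and the biases of layer 4 by $A^{-4}$. For any $\theta$ put $\beta=A^4B_4-2\cdot\one$.

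\begin{lemma}\label{lem:front}
Let the parameters of layers 1 to 4 be within $A^{-3}$ of their reference values and let $x\in[0,1]^d$. Then the pre-activation of layer 4 is $A^{-4}(\Phi(x)+\beta+O^*(A^{-1}))$. If $\theta$ is kink-free at $x$, its derivative with respect to any parameter outside $B_4$ is $O^*(A^{-2})$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:front}]
Undo the scaling. By positive homogeneity of $\sigma$, $A^4$ times the pre-activation equals $\beta$ plus the output of the network for $\Phi$ with its parameters perturbed by at most $A^{-1}$. This network has $O(1)$ parameters of size $O^*(1)$, so it is $O^*(1)$-Lipschitz in them. Undoing the scaling multiplies the parameters outside $B_4$ by at most $A^2$. Both assertions follow.
\end{proof}

\paragraph{Layers 6 to 9.}
The biases of layer 6 have reference value $1$. We write the output of layer 6 as $r=(r_0,\dots,r_d)=(1+Z/A,\ \one+P)$ with $Z\in\R$, $P\in\R^d$. Let $\bar y_k$ be the $\nu_X$-average of $\cE$ over $D_k$. Let $\iota_k=1$ if $\bar y_k\le\frac12$ and $\iota_k=-1$ otherwise, and put $y_k=\bar y_k+\iota_k\delta$. Define
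\begin{multline}\label{eq:H}
H(Z,P)=\sigma\bigl(\psi(Z)-\sigma(6-4P_1)\bigr)\\
+\sum_{k=0}^1\Bigl[\sigma\bigl(1+y_k-2\kappa\|P-k\one\|_1\bigr)-\sigma\bigl(1-(2+\iota_k)\kappa\|P-k\one\|_1\bigr)\Bigr].
\end{multline}
Note that $|H|\le5$. At the reference values, layer 7 holds $A^{-1}$ times the following $2q+2+4d=28d+72$ quantities: $\sigma(Z-t)$ for the left endpoints $t$ of the pieces of $\psi$, then $\sigma(6-4P_1)$, and then $\sigma(\pm3\kappa(P_i-k))$ for $1\le i\le d$, $k\in\{0,1\}$. Layer 8 holds $A^{-1}$ times the five outer rectifiers in \eqref{eq:H}. Layer 9 has pre-activation $1+H/A$. The weights required for this lie in $[-1,1]$ and the biases in $[-\frac32,\frac32]$.

\paragraph{Layers 10 to $\bfL$.}
These layers amplify by the factor $A$. Let $\lambda=A^{1/\ell}\in[1.1,\frac43]$. We call the parameters of layers $10,\dots,\bfL-1$ an \emph{admissible chain} if, for each $1\le i<\ell$, the composition of the affine maps of layers $10,\dots,9+i$ has the form
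\[
1+t\mapsto\alpha_i+\lambda_it\qquad\text{with }\alpha_i\in[\tfrac12,1],\quad\lambda_i\in[\lambda^i,1.1\lambda^i].
\]
Given the preceding layers, this confines the weight of layer $9+i$ to an interval in $[1,\frac32]$ of length at least $0.1$. It then confines the bias to an interval in $[-1,\frac12]$ of length $\frac12$. A uniform initialisation is therefore admissible with probability at least
\begin{equation}\label{eq:chain}
(80c^2)^{-\ell}=A^{-O(1)}.
\end{equation}
Any admissible chain may serve as reference. The output layer then gets the reference weight $A/\lambda_{\ell-1}\in[1,\frac43]$ and the reference bias $-\alpha_{\ell-1}A/\lambda_{\ell-1}$, so that the total composition is $1+t\mapsto At$.

\begin{lemma}\label{lem:head}
Let the parameters of layers $7,\dots,\bfL$ be within $A^{-3}$ of their reference values, and regard the network output $\cN$ as a function of them and of $r$. Derivatives are taken at kink-free points. Then $\nabla_r\cN=O(A)$. If $|Z|\le\tau_q/2$ and $P\in[-1,5]^d$, then moreover:
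\begin{enumerate}[(i)]
\item The derivatives with respect to these parameters are $O(A)$, we have $\partial_{r_i}\cN=O(\kappa)$ for $i\ge1$, and there are $\omega\in\{0,1\}$ and $\tilde Z=Z+O(A^{-2})$ with
\[
\partial_{r_0}\cN=A\omega\psi'(\tilde Z)+O^*(A^{-2}).
\]
\item If $P_1\ge\frac74$, then $\omega=1$, $\cN=\psi(Z)+O^*(A^{-2})$, and $\partial_{r_i}\cN=O^*(A^{-2})$ for $i\ge1$.
\item If $k\in\{0,1\}$ and $\|P-k\one\|_1\le\delta/\kappa$, then $\omega=0$, and both $\cN-y_k$ and $\sum_{i=1}^d(P_i-k)\partial_{r_i}\cN$ equal $\iota_k\kappa\|P-k\one\|_1+O^*(A^{-2})$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:head}]
The reference weights of layers $10,\dots,\bfL$ are at least $1$ and have product $A$. Hence any product of weights along a path through consecutive layers among $7,\dots,\bfL$ is $O(A)$ and differs from its reference value by $O(\ell A^{-2})$. A derivative with respect to $r_i$, or to a later pre-activation, is the sum of these products over the paths whose neurons are active. There are $O(1)$ paths. So the derivative is $O(A)$, and up to $O^*(A^{-2})$ it may be computed with the reference weights and the actual set of active neurons.

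In the stated range all reference activations are $O(1)$. The pre-activations of layers 7, 8, 9 thus differ from the reference ones by $O(A^{-3})$, and the later ones by $O(\ell A^{-2})$. In particular, a neuron of layer 7 is in its reference state unless the argument of the corresponding rectifier in our list is $O(A^{-2})$. This exception affects at most one of the neurons $\sigma(Z-t)$, so their joint contribution is a slope $\psi'(\tilde Z)$. Let $\omega=1$ if the first neuron of layer 8 and all neurons of layers $9,\dots,\bfL$ are active, and let $\omega=0$ otherwise. Since the reference weights leaving $r_1,\dots,r_d$ are $O(\kappa/A)$, we obtain (i).

In cases (ii) and (iii) we have $H=\psi(Z)$ and $H=y_k+\iota_k\kappa\|P-k\one\|_1$, respectively, and so $H\in[\delta/2,1-\delta/2]$. Hence all neurons of layers $9,\dots,\bfL$ are active and $\cN=H+O^*(A^{-2})$. The reference pre-activations of layer 8 have modulus at least $\delta/(2A)$, so these neurons are in their reference states. In case (ii) only the first is active, and the neuron $\sigma(6-4P_1)$ is inactive. In case (iii) only the two belonging to $k$ are active. Then $\partial_{r_i}\cN=\iota_k\kappa\operatorname{sign}(P_i-k)+O^*(A^{-2})$ unless $P_i-k=O(A^{-2})$. This proves (ii) and (iii).
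\end{proof}

\section{Analysis of the generalisation error}\label{sec:gen}

In \cite{JW} the generalisation error is bounded uniformly over a cube of parameters. In our setting the selection samples are independent of the finitely many candidates. The following standard hold-out estimate therefore suffices (cf., e.g., \cite[Chapter 7]{GKKW}).

\begin{lemma}\label{lem:select}
Let $(X_j,Y_j)$, $1\le j\le M$, be i.i.d.\ in $[0,1]^d\times[0,1]$ with regression function $\cE$. Let $f_1,\dots,f_Q\colon[0,1]^d\to[0,1]$ be measurable, put $E_i=\int|f_i-\cE|^2\,\mathrm d\P_{X_1}$, and let the random index $I$ minimise $\sum_j(f_i(X_j)-Y_j)^2$. Then for all $p\ge1$
\[
(\E[E_I^p])^{1/p}\le3\min_iE_i+\frac{24(p+\ln(2Q))}{M}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:select}]
The variables $(f_i(X_j)-Y_j)^2-(\cE(X_j)-Y_j)^2$ have modulus at most $1$, mean $E_i$, and second moment at most $4E_i$. By Bernstein's inequality, with probability at least $1-2Qe^{-t}$ their average over $j$ differs from $E_i$, for every $i$, by at most
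\[
\sqrt{8E_it/M}+4t/(3M)\le E_i/2+6t/M.
\]
On this event $E_I\le3\min_iE_i+24t/M$. So $\frac M{24}(E_I-3\min_iE_i)-\ln(2Q)$ is stochastically dominated by a standard exponential variable, whose $L^p$-norm is at most $p$.
\end{proof}

\section{Analysis of the optimisation error}\label{sec:opt}

The goal of this section is Proposition \ref{prop:run}, which states that a single run succeeds with probability at least $A^{-O(1)}$. Subsection \ref{sec:init} identifies favourable initialisations, Subsection \ref{sec:wide} describes the wide layer up to a stopping time, and Subsection \ref{sec:lyap} analyses three Lyapunov functions. The third of them is a squared distance to a comparison vector. Such distances are used by Ji \& Telgarsky \cite{JT} for wide networks, and by Yehudai \& Shamir \cite{YS} and Frei, Cao, \& Gu \cite{FCG} for one neuron with increasing activation. Setting \ref{set} is assumed throughout.

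\subsection{Favourable initialisations}\label{sec:init}

Write the output of layer 4 as $A^{-4}z$. The pre-activations of layers 5 and 6 are
\[
t_j(z)=b_j+A^{-4}u_j\cdot z\quad(1\le j\le m),\qquad
r_i(z)=o_i+\sum_{j=1}^mw_{ij}\sigma(t_j(z))\quad(0\le i\le d),
\]
where $u_j\in\R^d$, $b_j$, $w_{ij}$ are the wide parameters. A superscript $0$ denotes the value at $\Theta_0$. Put $\bar c=c-1/m$, $\eta=200\bar c^2/3$, and
\begin{gather*}
\cA=\{j:b_j^0>5dcA^{-4}\},\qquad\cB=\{j:|b_j^0|\le5dcA^{-4}\},\\
v_j=\eta^{-1}(2\bar c)^{d+1}A^{-5}w_{0j}^0\,\varphi(u_j^0,A^4b_j^0)=O(RA^{-5}).
\end{gather*}
The neurons in $\cA$ will transmit $z$ to $P$. Those in $\cB$ will learn the target, with the $v_j$ as comparison values for the changes of their biases.

We use a result of Lov\'asz \& Vempala \cite[Theorem 5.14]{LV}: \emph{a log-concave probability density on $\R^n$ with mean zero and identity covariance is bounded below on the Euclidean ball of radius $1/9$ about the origin by a positive constant depending only on $n$.}

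\begin{lemma}\label{lem:init}
With probability at least $A^{-O(1)}$ the following hold for all $z\in[0,4]^d$ and $0\le i,i'\le d$.
\begin{enumerate}[(a)]
\item The chain of $\Theta_0$ is admissible. With this chain as reference, all narrow parameters are within $A^{-5}$ of their reference values. All wide parameters lie in $[-\bar c,\bar c]$.
\item $\#\{j:|t_j^0(z)|\le\rho A^{-4}\}=O(\rho A^4)$ for all $\rho\ge1/A$. In particular, $\#\cB=O(A^4)$.
\item $\sum_{\cA}\bigl(w_{ij}^0w_{i'j}^0+(b_j^0)^2\ind{i=i'}\bigr)=\eta A^8\ind{i=i'}+O^*(A^4)$.
\item $\sum_\cB w_{ij}^0\sigma(t_j^0(z))=O^*(A^{-2})$ and $\sum_\cB w_{ij}^0u_j^0\ind{t_j^0(z)>0}=O(A^3)$.
\item $A\sum_\cB w_{0j}^0v_j\ind{t_j^0(z)>0}=g(z)-g_0+O^*(A^{-1})$.
\item $\bigl\|\sum_\cA w_{ij}^0\,(b_j^0,u_j^0)-(0,A^4e_i)\bigr\|_2\le A^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:init}]
There are $O(1)$ narrow parameters outside the chain and $(2d+2)m$ wide parameters. By \eqref{eq:chain}, (a) has probability at least $A^{-O(1)}(1-\frac1{cm})^{(2d+2)m}=A^{-O(1)}$. We condition on (a). The wide parameters are then independent and uniform on $[-\bar c,\bar c]$.

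Consider a sum of $m$ i.i.d.\ terms which are bounded by $s$ and are non-zero with probability at most $\varpi$, where $m\varpi\ge1$. By Bernstein's inequality it is within $\delta^{-1}s\sqrt{m\varpi}$ of its mean, except with probability $2e^{-1/(4\delta)}$. We apply this to the sums in (b)--(e), for $z$ on the grid of mesh $A^{-2}$ and $\rho\in\{2^k/A:k\in\N_0\}\cap[0,2A^4]$. We also apply it to the entries of $\Sigma=\sum_\cA(b_j^0,u_j^0)(b_j^0,u_j^0)^\top$. The means and deviations are:
\[
\begin{array}{c|c|c}
&\text{mean}&\text{deviation}\\\hline
\text{(b)}&O(\rho A^4)&O^*(\sqrt\rho\,A^2)\\
\text{(c)}&\eta A^8\ind{i=i'}+O(A^4)&O^*(A^4)\\
\text{(d)}&0&O^*(A^{-2})\text{ and }O^*(A^2)\\
\text{(e)}&g(z)-g_0\ \text{ (Lemma \ref{lem:step})}&O^*(A^{-2})\\
\Sigma&\frac16m\bar c^2\,\mathrm{Id}+O(A^4)&O^*(A^4)
\end{array}
\]
The total exceptional probability is at most $A^{O(1)}e^{-1/(4\delta)}$. Passing from any $z$ to a nearest grid point changes $t_j^0$ by $O(A^{-6})$. This gives (b), which is trivial for $\rho\ge A^4$. By (b), only $O(A^3)$ indicators change in this passage. Hence (d) and (e) hold for all $z$.

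Finally, condition on values of $(b_j^0,u_j^0)_j$ for which the estimate for $\Sigma$ holds. The $d+1$ sums in (f) are then independent, centred, and log-concave, being linear images of uniform distributions on cubes. Their covariance $\frac13\bar c^2\Sigma$ has eigenvalues between $100A^8$ and $O(A^8)$. After normalising the covariance, the balls in (f) lie within distance $1/9$ of the origin. The cited result shows that (f) has probability at least $A^{-O(1)}$. For small $\delta$ this is more than twice the exceptional probability above.
\end{proof}

\subsection{The wide layer along a run}\label{sec:wide}

Near a kink-free point every pre-activation is a sum of $A^{O(1)}$ monomials in $\theta$ of degree at most $\bfL=O(\ln A)$, with coefficients in $[0,1]$. So on $[-c,c]^\bfd$ the first two derivatives of the loss $(\cN_\theta(x)-y)^2$ are bounded by $A^{O(1)}$ at such points. We assume from now on that
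\begin{equation}\label{eq:gamma}
0<\gamma\le A^{-C_0}
\end{equation}
for a sufficiently large $C_0$ depending only on $(d,c)$. Then Lemma \ref{lem:kink} applies. We consider a $\nu$-run, condition on a value of $\Theta_0$ satisfying (a)--(f), and disregard null sets. Define, as functions of $\theta$,
\begin{gather*}
\mu_i=o_i-1+\sum_{j\in\cA}w_{ij}b_j,\qquad\mu'=(\mu_1,\dots,\mu_d),\\
V_1=\frac{\|\mu'\|_2^2}{\eta}+\|\beta\|_2^2,\qquad V_2=(A\mu_0)^2,\qquad
V_3=\sum_{j\in\cB}(b_j-b_j^0-v_j)^2+\frac{(\mu_0-g_0/A)^2}{\eta A^8}.
\end{gather*}
The first two derivatives of these polynomials are bounded by $A^{O(1)}$ on $[-c-1,c+1]^\bfd$. By (a), (b), and (f),
\begin{equation}\label{eq:V0}
V_1(\Theta_0)+V_2(\Theta_0)=O(A^{-2}),\qquad V_3(\Theta_0)=O(R^2A^{-6}).
\end{equation}
We call $\theta$ \emph{regular} if $\|\theta\|_\infty\le c$, all narrow parameters are within $A^{-3}$ of their reference values, $V_1\le A^{-1/2}$, and $V_2\le4T^2\delta^{-1/2}$. We call $\theta$ \emph{accurate} if $\int|\cN_\theta-\cE|^2\,\mathrm d\nu_X\le\delta^{1/4}$. Let $N_0=\lceil T/(\gamma A^6)\rceil$, and let $\mathfrak n$ be the first $n$ such that $\Theta_n$ is accurate, or $\Theta_n$ is not regular, or $n=N_0$. Then
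\begin{equation}\label{eq:time}
\gamma\mathfrak n\le\gamma N_0\le2TA^{-6}\le1.
\end{equation}
For a single sample $(x,y)$ let $G$ be the gradient of $(\cN_\theta(x)-y)^2$ in $\theta$, and let $\zeta_i$ be the derivative of this loss with respect to $r_i$. The chain rule gives
\begin{equation}\label{eq:grad}
G_{b_j}=\ind{t_j>0}\sum_iw_{ij}\zeta_i,\qquad G_{u_j}=A^{-4}G_{b_j}z,\qquad G_{w_{ij}}=\sigma(t_j)\zeta_i,\qquad G_{o_i}=\zeta_i.
\end{equation}
At regular points, Lemmas \ref{lem:front} and \ref{lem:head} show that $z\in[0,4]^d$ and $\zeta_i=O(A)$.

\begin{lemma}\label{lem:move}
Let $n\le\mathfrak n$ and $\theta=\Theta_n$. Then
\begin{enumerate}[(i)]
\item for all $z\in[0,4]^d$ we have $t_j(z)-t_j^0(z)=O(TA^{-5})$, the neurons in $\cA$ are active, and those outside $\cA\cup\cB$ are inactive,
\item if $n<\mathfrak n$, then $\langle\nabla\mu_i,G\rangle=\eta A^8\zeta_i+O^*(A^5)$, and
\item every wide parameter other than the $b_j$, $j\in\cB$, is within $1/m$ of its initial value.
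\end{enumerate}
In particular, all wide parameters lie in $[-c,c]$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:move}]
By \eqref{eq:time} and \eqref{eq:grad}, $b_j$ and $w_{ij}$ have moved by $O(TA^{-5})$ and $u_j$ by $O(TA^{-9})$. Since $|u_j^0\cdot z|\le4dc$, this proves (i). For (ii), observe that
\[
\langle\nabla\mu_i,G\rangle=\zeta_i\Bigl(1+\sum_\cA b_jt_j\Bigr)+\sum_{i'}\zeta_{i'}\sum_\cA w_{ij}w_{i'j}.
\]
Replacing $t_j$ and $b_j$ by $b_j^0$, and the weights by their initial values, changes the sums over $\cA$ by $O(mA^{-4})=O(A^4)$. So (c) yields (ii).

For $j\in\cB$ we have $t_j=O(A^{-4})$, so $w_{ij}$ has moved by $O(TA^{-9})$. The neurons outside $\cA\cup\cB$ have not moved. For $j\in\cA$ we need a cancellation. Let $s_i$ be $-\gamma$ times the sum, over the first $n$ steps, of the mini-batch averages of $\zeta_i$. Taylor's formula, (ii), \eqref{eq:gamma}, and \eqref{eq:time} give
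\[
\mu_i(\Theta_n)-\mu_i(\Theta_0)=\eta A^8s_i+O^*(A^{-1}).
\]
At regular points $\mu_i=O(A^{-1/4})$, and by \eqref{eq:gamma} this remains true one step later. Hence $s_i=O(A^{-33/4})$. Summing \eqref{eq:grad} over the steps shows for $j\in\cA$ that
\[
b_j-b_j^0=\sum_iw_{ij}^0s_i+O^*(A^{-10}),\qquad w_{ij}-w_{ij}^0=b_j^0s_i+O^*(A^{-9}).
\]
Both are smaller than $1/m$ in modulus, which proves (iii). The last assertion follows from (a), (iii), and $b_j=O(A^{-4})$ for $j\in\cB$.
\end{proof}

\begin{lemma}\label{lem:values}
Let $n\le\mathfrak n$ and $\theta=\Theta_n$. For $z\in[0,4]^d$ write $r(z)=(1+Z/A,\one+P)$ and put $F(z)=A\sum_\cB w_{0j}(b_j-b_j^0)\ind{t_j(z)>0}$. Then $F(z)=O(T)$,
\begin{gather}
Z=A\mu_0+F(z)+O^*(A^{-1}),\qquad P=z+\mu'+O^*(A^{-1}),\label{eq:ZP}\\
\nabla_zr_i=e_i+O(T/A)\quad\text{if no $t_j(z)$ vanishes},\label{eq:slope}\\
A\textstyle\sum_\cB w_{0j}v_j\ind{t_j(z)>0}=g(z)-g_0+O^*(A^{-1}).\label{eq:comp}
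\end{gather}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:values}]
By Lemma \ref{lem:move}(iii) and (f), $o_i+\sum_\cA w_{ij}\sigma(t_j(z))$ is affine in $z$ with constant term $1+\mu_i$ and gradient $e_i+O(A^{-4})$. By Lemma \ref{lem:move}(i) and (b), the indicators $\ind{t_j(z)>0}$ and $\ind{t_j^0(z)>0}$ differ for only $O(TA^3)$ indices $j$. Together with (d), (e), and Lemma \ref{lem:move}(iii), this gives \eqref{eq:slope} and \eqref{eq:comp}.

The identity $\sigma(t_j)=\sigma(t_j^0)+(t_j-t_j^0)\ind{t_j>0}$ holds for all other indices, and fails by $O(TA^{-5})$ for the exceptional ones. Therefore (d) and Lemma \ref{lem:move}(iii) give
\[
\sum_\cB w_{ij}\sigma(t_j)=\sum_\cB w_{ij}(b_j-b_j^0)\ind{t_j>0}+O^*(A^{-2}).
\]
The sum on the right has $O(A^4)$ terms of size $O(TA^{-5})$. This proves \eqref{eq:ZP} and $F=O(T)$.
\end{proof}

Suppose that $n\le\mathfrak n$ and that $\Theta_n$ is regular. By Lemma \ref{lem:values}, for every input all $r_i$ are positive and Lemma \ref{lem:head}(i) applies. By \eqref{eq:Phi} and Lemma \ref{lem:front} we have $z=0$ on $D_0$, all $z_i$ are positive on $D_1$, and
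\begin{equation}\label{eq:regions}
P-k\one=\mu'+k\beta+O^*(A^{-1})\ \text{ on }D_k,\qquad z=x+2\cdot\one+O(A^{-1/4})\ \text{ on }D.
\end{equation}
So Lemma \ref{lem:head}(iii) applies on $D_k$ and Lemma \ref{lem:head}(ii) applies on $D$. In particular,
\begin{equation}\label{eq:cal}
\cN_{\Theta_n}-\cE=O(\delta)\quad\text{on }D_0\cup D_1.
\end{equation}
If $n<\mathfrak n$, then $\Theta_n$ is not accurate, and \eqref{eq:S} and \eqref{eq:cal} imply
\begin{equation}\label{eq:inacc}
\int_D|\cN_{\Theta_n}-\cE|^2\,\mathrm d\nu_X\ge\tfrac12\delta^{1/4}.
\end{equation}

\subsection{Success probability of a single run}\label{sec:lyap}

For $n<\mathfrak n$ put $\cD V(n)=\int\langle\nabla V,G\rangle\,\mathrm d\nu$, evaluated at $\theta=\Theta_n$. By Lemma \ref{lem:kink} the integrand is defined $\nu$-almost everywhere.

\begin{lemma}\label{lem:drift}
Let $n<\mathfrak n$. Then
\begin{enumerate}[(i)]
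\item $\cD V_1(n)\ge0$ if $V_1(\Theta_n)\ge A^{-1}$,
\item $\cD V_2(n)\ge0$ if $V_2(\Theta_n)\ge T^2\delta^{-1/2}$, and
\item $\cD V_3(n)\ge\delta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
We abbreviate $\cN=\cN_{\Theta_n}(x)$ and use $\zeta_i=2(\cN-y)\partial_{r_i}\cN$.

First, \eqref{eq:slope} and $\zeta=O(A)$ show that the derivative of the loss with respect to $z_i$ is
\begin{equation}\label{eq:dz}
\zeta_i+O(T)=O(\kappa).
\end{equation}
Hence $\langle\nabla\beta_i,G\rangle=A^8\ind{z_i>0}(\zeta_i+O(T))$. Put $\Xi=\|\mu'\|_1+\|\mu'+\beta\|_1$, so that $\|\beta\|_1\le\Xi$ and $V_1\le2\Xi^2$. Lemma \ref{lem:move}(ii) gives
\[
\tfrac12A^{-8}\langle\nabla V_1,G\rangle=\sum_{i=1}^d\zeta_i\bigl(\mu_i+\beta_i\ind{z_i>0}\bigr)+O(T\Xi)+O^*(A^{-3}).
\]
The sum is $O^*(A^{-2})$ on $D$ and $O(\kappa\Xi)$ on $S$. On $D_k$, by \eqref{eq:regions} and Lemma \ref{lem:head}(iii), it equals
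\[
2\iota_k(\cN-y)\,\kappa\|\mu'+k\beta\|_1+O^*(A^{-1}).
\]
On $D_k$ we also have $\iota_k(\cN-\bar y_k)\ge\delta/2$. Thus the $\nu$-integral of $2\iota_k(\cN-y)$ over $D_k\times[0,1]$ is at least $\delta\nu_X(D_k)\ge\delta^{2d+2}$. Using \eqref{eq:S} and $\kappa\delta^{2d+2}=T/\delta$ we obtain
\[
\tfrac12A^{-8}\cD V_1(n)\ge\bigl(T/\delta-O(T)\bigr)\Xi-O^*(A^{-1})\ge\Xi-O^*(A^{-1}).
\]
This proves (i), because there $\Xi\ge(2A)^{-1/2}$.

Second, suppose that $A\mu_0\ge T\delta^{-1/4}$. By Lemma \ref{lem:values}, $Z$ and $\tilde Z$ lie in $(\tau_{q-1},\tau_q)$ for every input. On $D$ this implies $\cN\ge1-2\delta$, and hence $\cN-\cE\ge(\cN-\cE)^2-4\delta$. Lemma \ref{lem:head}, \eqref{eq:S}, and \eqref{eq:inacc} therefore yield
\[
\int\zeta_0\,\mathrm d\nu\ge2A\psi_q\bigl(\tfrac12\delta^{1/4}-O(\delta)\bigr)-O^*(A^{-2})\ge1.
\]
By Lemma \ref{lem:move}(ii), $\cD V_2(n)\ge0$. If $A\mu_0\le-T\delta^{-1/4}$, the same argument on the leftmost piece of $\psi$ gives $\int\zeta_0\,\mathrm d\nu\le-1$ and again $\cD V_2(n)\ge0$. This proves (ii).

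Third, \eqref{eq:grad} and Lemma \ref{lem:move}(ii) show that
\[
\tfrac12\langle\nabla V_3,G\rangle=\sum_{i=0}^d\zeta_i\sum_\cB w_{ij}(b_j-b_j^0-v_j)\ind{t_j>0}+(\mu_0-g_0/A)\bigl(\zeta_0+O^*(A^{-3})\bigr).
\]
The terms with $i\ge1$ are $O^*(A^{-1})$, since $\zeta_i=O(\kappa)$. By \eqref{eq:ZP}, \eqref{eq:comp}, and Lemma \ref{lem:head}(i), the right-hand side equals
\[
\frac{\zeta_0}A\bigl(Z-g(z)\bigr)+O^*(A^{-1})
=2\omega\,\psi'(\tilde Z)\bigl(\tilde Z-g(z)\bigr)(\cN-y)+O^*(A^{-1}).
\]
This is $O^*(A^{-1})$ on $D_0\cup D_1$, where $\omega=0$, and $O(1)$ on $S$, by Lemma \ref{lem:psi}. On $D$ we have $\omega=1$, $\cN=\psi(\tilde Z)+O^*(A^{-2})$, and $|g(z)-\cE(x)|\le3\delta$ by \eqref{eq:regions}. We integrate out $y$, which replaces it by $\cE(x)$, and apply Lemma \ref{lem:psi} with $y^*=g(z)$. With \eqref{eq:S} and \eqref{eq:inacc} this gives $\cD V_3(n)\ge\delta^{7/4}/(2q)-O(\delta^2)\ge\delta^2$.
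\end{proof}

\begin{proposition}\label{prop:run}
Assume Setting \ref{set} and \eqref{eq:gamma}, and let $(\Theta_n)$ be a $\nu$-run with any mini-batch size. With probability at least $A^{-O(1)}$ there exists $n\le1/\gamma$ such that
\begin{enumerate}[(i)]
\item $\|\Theta_n\|_\infty\le c$ and $\int|\cN_{\Theta_n}-\cE|^2\,\mathrm d\nu_X\le\delta^{1/4}$, and
\item if there are at least two heavy boxes, then \eqref{eq:cal} holds and, for all $x,x'\in D$,
\[
\cN_{\Theta_n}(x)-\cN_{\Theta_n}(x')=O\bigl(R(\|x-x'\|_1+\delta)^{1/2}\bigr).
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:run}]
If only one box is heavy, then $\int|\cE-\bar y|^2\,\mathrm d\nu_X=O(\delta)$ for some $\bar y\in[0,1]$. With probability $\delta/(4c)$ the weight and the bias of layer $\bfL-1$ are negative and the output bias is within $\delta$ of $\bar y$. Then $\cN_{\Theta_0}$ is a constant within $\delta$ of $\bar y$, and (i) holds with $n=0$.

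Now let two boxes be heavy. By Lemma \ref{lem:init} it suffices to show that, given a favourable $\Theta_0$, the index $\mathfrak n$ has the asserted properties with probability at least $1/2$. Let $V\in\{V_1,V_2,V_3\}$ and $n<\mathfrak n$. The increment $V(\Theta_{n+1})-V(\Theta_n)$ is the sum of $-\gamma\cD V(n)$, a martingale difference bounded by $\gamma A^{O(1)}$, and a remainder bounded by $\gamma^2A^{O(1)}$. As $\mathfrak n\le1/\gamma$, both the second moment of the stopped martingale and the sum of the moduli of the remainders are at most $\gamma A^{O(1)}$. By Doob's maximal inequality and \eqref{eq:gamma}, with probability at least $1/2$ we have
\begin{equation}\label{eq:incr}
V(\Theta_{n_2})\le V(\Theta_{n_1})-\gamma\sum_{n=n_1}^{n_2-1}\cD V(n)+A^{-7}
\end{equation}
for all three functions $V$ and all $n_1\le n_2\le\mathfrak n$. In addition, no single step before $\mathfrak n$ changes $V$ by more than $A^{-7}$. We work on this event.

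We claim that $\Theta_{\mathfrak n}$ is regular. By \eqref{eq:V0}, $V_1$ and $V_2$ start below the thresholds in Lemma \ref{lem:drift}. If one of them is above its threshold at time $\mathfrak n$, apply \eqref{eq:incr} from the step after the last time it was below. This gives
\[
V_1(\Theta_{\mathfrak n})\le A^{-1}+2A^{-7},\qquad V_2(\Theta_{\mathfrak n})\le T^2\delta^{-1/2}+2A^{-7}.
\]
The first bound also keeps $B_4$ within $A^{-4}$ of its reference value. The other components of $G$ in layers 1 to 4 are $O^*(A^2)$, by \eqref{eq:dz} and Lemma \ref{lem:front}. The remaining narrow components are $O(A)$, by Lemma \ref{lem:head}. By \eqref{eq:time} all these parameters have moved by $O^*(A^{-4})$. So all narrow parameters are within $A^{-3}$ of their reference values, and hence in $[-c,c]$. The wide parameters lie in $[-c,c]$ by Lemma \ref{lem:move}. This proves the claim.

If $\mathfrak n=N_0$, then \eqref{eq:V0}, \eqref{eq:incr}, and Lemma \ref{lem:drift}(iii) would give
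\[
0\le A^6V_3(\Theta_{\mathfrak n})\le O(R^2)-T\delta^2\le O(\delta^{-6d-14})-\delta^{-6d-15}<0.
\]
Hence $\mathfrak n<N_0$, so $\Theta_{\mathfrak n}$ is accurate. This proves (i), and regularity gives \eqref{eq:cal}.

Finally, \eqref{eq:incr} shows that $V_3(\Theta_{\mathfrak n})=O(R^2A^{-6})$, whence $\sum_\cB(b_j-b_j^0)^2=O(R^2A^{-6})$. By (b) and Lemma \ref{lem:move}(i), the indicators $\ind{t_j(z)>0}$ and $\ind{t_j(z')>0}$ differ for $O(A^4(\|z-z'\|_1+T/A))$ indices. The Cauchy--Schwarz inequality gives $F(z)-F(z')=O(R(\|z-z'\|_1+T/A)^{1/2})$. Since $\psi$ is $1$-Lipschitz, \eqref{eq:ZP}, \eqref{eq:regions}, and Lemma \ref{lem:head}(ii) yield (ii).
\end{proof}

\section{Analysis of the overall error}\label{sec:overall}

Subsection \ref{sec:main} combines Proposition \ref{prop:run} with Lemma \ref{lem:select} to give the main result. Subsection \ref{sec:minimax} treats a limited number of observations, and Subsection \ref{sec:lower} contains the lower bound. From now on $a$ is fixed in terms of $(d,c)$, so that $A^{O(1)}=\delta^{-O(1)}$.

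\subsection{Full strong error analysis at polynomial cost}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $d\in\N$, $c\ge2$. Then there exists $C\ge1$ such that for every $\varepsilon\in(0,1/2]$ there is an architecture of the form \eqref{eq:arch}, with $\bfL\le C\ln(1/\varepsilon)$ and $\bfd\le\varepsilon^{-C}$, for which the following holds. Let $J,K,M,N\in\N$, $B\in[c,\infty]$, and $1/N\le\gamma\le\varepsilon^C$. Let $\nu$ be a probability measure on $[0,1]^d\times[0,1]$ with an $\varepsilon^{-1}$-Lipschitz regression function $\cE\colon[0,1]^d\to[0,1]$. Let $(\Theta_{k,n})_n$, $1\le k\le K$, be independent $\nu$-runs. Let the random index $\bfk$ minimise the empirical risk on $M$ further independent samples from $\nu$ among all $(k,n)$ with $n\le N$ and $\|\Theta_{k,n}\|_\infty\le B$. Then for all $p\ge1$
\[
\Bigl(\E\Bigl[\Bigl(\int|\cN_{\Theta_\bfk}-\cE|^2\,\mathrm d\nu_X\Bigr)^{p}\Bigr]\Bigr)^{1/p}
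\le\varepsilon+\frac{24\bigl(p+\ln(2K(N+1))\bigr)}M+3\exp\Bigl(-\frac{\varepsilon^CK}p\Bigr).
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\delta=\lceil1/\varepsilon\rceil^{-b}$, where the integer $b\ge12$ depends only on $(d,c)$ and is so large that Proposition \ref{prop:run} holds for all $\delta\le2^{-b}$. Then $\delta\ge\varepsilon^{2b}$ and $3\delta^{1/4}\le\varepsilon$. Take $\pi=\nu_X$. For large $C$ the bounds on $\bfL$ and $\bfd$ hold, \eqref{eq:gamma} holds, and the probability in Proposition \ref{prop:run} is at least $\varepsilon^C$.

Let $E_{\min}\le1$ be the least squared $L^2(\nu_X)$-error among the eligible iterates. Independence of the runs gives $\P(E_{\min}>\delta^{1/4})\le\exp(-\varepsilon^CK)$. Hence $\|E_{\min}\|_{L^p}\le\delta^{1/4}+\exp(-\varepsilon^CK/p)$. Now apply Lemma \ref{lem:select} conditionally on the runs, with $Q\le K(N+1)$, and then Minkowski's inequality.
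\end{proof}

Theorem \ref{thm:intro} is the case $p=1$, $B=c$.

\subsection{The minimax rate with smoothed resampling}\label{sec:minimax}

As in \cite{JW}, the number $M$ in Theorem \ref{thm:main} counts only the selection samples. Suppose now that $2M$ independent copies of $(X,Y)$ are all that is available. We keep $M$ of them for the selection and generate the mini-batches from the other $M$, the training sample, as follows.

Let $h=1/\lceil M^{1/(d+2)}\rceil$ and $h'=h/(M+2)$. Draw $I$ uniformly from $\{1,\dots,M\}$. Delete from $[0,1]^d$ all points with a coordinate in one of the intervals $(kh+Ih',kh+(I+1)h')$, $k\in\N_0$. The remaining set $U$ consists of $(1/h+1)^d$ \emph{cells} with sides in $[h',h]$. Let $\nu$ be the law of the following pair: the input is uniform on $U$, and the label is that of a uniformly chosen training point in the same cell, or $0$ if there is none.

The regression function of $\nu$ is the classical partitioning estimate (cf.\ \cite[Chapter 4]{GKKW}). We show that SGD reproduces it almost uniformly. This gives the minimax rate of Lipschitz regression (cf.\ Stone \cite{Stone}) even if $\P_X$ is singular.

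\begin{corollary}\label{cor:minimax}
Let $d\in\N$, $c\ge2$, $L\ge0$. Then there exists $C\ge1$ such that for every integer $M\ge2$ there are an architecture and numbers $\gamma,N,K$ with $\max\{\bfd,1/\gamma,N,K\}\le M^C$ for which the following holds. Let $(X,Y)$ be $[0,1]^d\times[0,1]$-valued with an $L$-Lipschitz regression function $\cE$. Given $\nu$ as above, perform $K$ independent $\nu$-runs of $N$ steps. Let $\Theta_\bfk$ minimise the empirical risk on the selection sample among the iterates in $[-c,c]^\bfd$. Then
\[
\E\Bigl[\int|\cN_{\Theta_\bfk}-\cE|^2\,\mathrm d\P_X\Bigr]\le CM^{-2/(d+2)}.
\]
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
Condition on $I$ and the training sample. The cells are at least $h'$ apart. So there is a smooth $f\colon\R^d\to[0,1]$, supported in $[-1,2]^d$, which equals the mean label under $\nu$ on each cell, and whose derivatives of order at most $d+2$ are bounded by $R=M^{O(1)}$. We use Setting \ref{set} with $f|_{[0,1]^d}$ as regression function, $\pi=\P_X$, and $\delta=M^{-b}$ for a large integer $b$ depending only on $(d,c)$. The density of $\nu_X$ on $U$ lies in $[1,2^d]$. Each box thus has $\nu_X$-measure $O(\delta^2)$, and at least two boxes are heavy.

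Choose $N=1/\gamma$ and $K$ as sufficiently large powers of $M$. Then with probability at least $1-1/M$ some iterate $\theta$ has both properties in Proposition \ref{prop:run}. We claim that
\[
|\cN_\theta-f|\le1/M\quad\text{on }U\setminus S.
\]
On $D_0\cup D_1$ this follows from \eqref{eq:cal}. Suppose that it fails at some $x\in U\cap D$. By Proposition \ref{prop:run}(ii) there is $\rho=M^{-O(1)}$, independent of $b$ once $b$ is large, such that $|\cN_\theta-f|\ge1/(2M)$ on the intersection of $D$ with a cube of side $\rho$ which contains $x$ and lies in $U$. This intersection has $\nu_X$-measure at least $\rho^d-O(\delta)$. For large $b$ this contradicts Proposition \ref{prop:run}(i), and the claim follows.

By the claim, \eqref{eq:S}, and Lemma \ref{lem:select}, the expected error is at most
\[
6\,\E\Bigl[\int_U|f-\cE|^2\,\mathrm d\P_X\Bigr]+3\,\E[\P_X([0,1]^d\setminus U)]+O(M^{-1}\ln M).
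\]
The second expectation is at most $d/M$, by the choice of $I$. Consider a cell of $\P_X$-measure $\varpi>0$. Given that it contains $n\ge0$ training points, the mean of $|f-\cE|^2$ at any of its points is at most $2/(n+1)+(Ldh)^2$. Moreover, $\E[1/(n+1)]\le1/(M\varpi)$. So the first expectation is at most $2(1/h+1)^d/M+(Ldh)^2$. The choice of $h$ gives the result.
\end{proof}

\subsection{A lower bound in the number of initialisations}\label{sec:lower}

Cheridito, Jentzen, \& Rossmannek \cite{CJR} used inactive layers to show that SGD can fail when there are too few initialisations. We combine this idea with the saturation of the clipping and with the usual count of affine pieces (cf., e.g., \cite{Yarotsky}). We use a consequence of Ball's cube slicing theorem \cite{Ball}: \emph{the scalar product of a Euclidean unit vector with a uniform random point of $[-1,1]^n$ has a density bounded by $1$.}

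\begin{proposition}\label{prop:lower}
Let $c\ge2$, $K\in\N$, and let $\bfl$ be any architecture with at most $W$ hidden layers of width greater than one. Then there is a probability measure $\nu$, with noise-free labels and a $1$-Lipschitz regression function $\cE$, with the following property. For all $\gamma$ and $J$, and for every random choice $\Theta_\bfk$ among the iterates of $K$ $\nu$-runs computed by backpropagation,
\[
\E\Bigl[\int|\cN_{\Theta_\bfk}-\cE|\,\mathrm d\nu_X\Bigr]\ge(2^{W+4}K)^{-32}.
\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $K'=2^WK$ and $\Pi=\prod_{i=1}^{\bfL-1}(\bfl_i+1)$. Suppose first that $\Pi\le(8K')^{16}$. Let $\nu_X$ be uniform on the segment from $0$ to $e_1$, and let $\cE(x)=x_1^2/2$. On this segment every $\cN_\theta$ has at most $3\Pi$ affine pieces. On an interval of length $s$ the $L^1$-distance from $t^2/2$ to the affine functions is $s^3/32$. By convexity the error is at least $1/(288\Pi^2)\ge(16K')^{-32}$.

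Now suppose that $\Pi>(8K')^{16}$. Let $\rho=(200K')^{-8}$, let $\nu_X$ be uniform on $\{0,\rho e_1\}$, and let $\cE(x)=x_1$. Call a hidden layer \emph{dead} at $x$ if all its pre-activations are negative. Call $\Theta_0$ \emph{stuck} if some hidden layer is dead at both points, or if the last pre-activation is outside $[0,1]$ at both points. In the first case the layers up to the dead one never change, so the two outputs stay equal. In the second case nothing changes and both outputs lie in $\{0,1\}$. Either way all iterates have error at least $\rho/2$. It therefore suffices to show that $\Theta_0$ fails to be stuck with probability at most $1/(2K)$, since $\rho/4\ge(16K')^{-32}$.

If $\Theta_0$ is not stuck, then for one of the two orderings $(x,x')$ of the points one of the following events occurs:
\begin{enumerate}[(A)]
\item No layer is dead at $x$, and the last pre-activation at $x$ lies in $[0,1]$.
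\item Some layer is dead at $x$, and the first such layer is not dead at $x'$.
\end{enumerate}
Put $s_i=\|(h_i(x),1)\|_2$ and $\rho_i=\|h_i(x)-h_i(x')\|_2/s_i$, so that $s_0\ge1$ and $\rho_0\le\rho$. Condition on the layers before a hidden layer $i$, and let $l=\bfl_i$. Its pre-activations at $x$ and $x'$ are $cs_{i-1}\xi_j$ and $cs_{i-1}(\xi_j+\rho_{i-1}\xi_j')$. Here the pairs $(\xi_j,\xi_j')$ are i.i.d., $\xi_j$ is symmetric with density at most $1$, and $\E[(\xi_j')^2]\le1$. With $U=(\frac1l\sum_j\sigma(\xi_j)^2)^{1/2}$ and $U'=(\frac1l\sum_j(\xi_j')^2)^{1/2}$ we have
\[
s_i\ge\sqrt{l+1}\,Us_{i-1},\qquad\rho_i\le\rho_{i-1}U'/U\quad\text{on }\{U>0\}.
\]
Let $k$ be the number of positive $\xi_j$. Conditioning on the signs and applying Jensen's inequality gives
\[
\E[U^{-1/2}\ind{U>0}]\le\E[(l/k)^{1/4}\ind{k\ge1}]\,\E[|\xi_1|^{-1/2}]\le\bigl(\E[\tfrac{2l}{k+1}]\bigr)^{1/4}\cdot2\sqrt2\le4.
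\]
By H\"older's inequality, both $\E[U^{-1/8}\ind{U>0}]$ and $\E[(U'/U)^{1/8}\ind{U>0}]$ are at most $\sqrt2\,\P(U>0)^{11/16}$. This equals $2^{-3/16}$ if $l=1$, and is at most $2\cdot2^{-3/16}$ otherwise.

Given the hidden layers, the last pre-activation lies in $[0,1]$ with probability at most $s_{\bfL-1}^{-1}\le s_{\bfL-1}^{-1/8}$. Multiplying the layerwise estimates shows that (A) has probability at most $2^W\Pi^{-1/16}$. Given the preceding layers, layer $i$ is dead at $x$ but not at $x'$ with probability at most
\[
l2^{1-l}\,\P(|\xi_1|\le\rho_{i-1}|\xi_1'|)\le\min\{1,3\rho_{i-1}^{2/3}\}\le3\rho_{i-1}^{1/8}.
\]
Here we distinguished whether $|\xi_1|\le\rho_{i-1}^{2/3}$ and used Chebyshev's inequality. So (B) has probability at most $3\cdot2^W\rho^{1/8}\sum_{i\ge0}2^{-3i/16}\le25\cdot2^W\rho^{1/8}$. Adding over the two orderings gives $2^W(2\Pi^{-1/16}+50\rho^{1/8})\le1/(2K)$, as required.
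\end{proof}

Consequently, among architectures with at most eight hidden layers of width greater than one, the least number $K(\varepsilon)$ of initialisations which guarantees mean square error $\varepsilon$ for all $1$-Lipschitz regression problems satisfies $\ln K(\varepsilon)\asymp\ln(1/\varepsilon)$ as $\varepsilon\to0$, with constants depending on $(d,c)$.

\end{document}
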